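# A Short Proof of the Optimality Theorem for the $L_{0/1}$ Soft-Margin Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support vector machine with the $L_{0/1}$ soft-margin loss has a discontinuous objective, yet it admits a first-order theory. Wang, Shao, Zhou, Zhang and Xiu showed that its P-stationary points are locally optimal and that, under a rank condition, its global solutions are P-stationary with a parameter $0<\gamma<1/\lambda_H$. We prove this theorem from one least-squares problem and one identity. The proof uses no subdifferential, KKT theorem, Farkas lemma or rank condition. We also settle which values of $\gamma$ are admissible. The theorem is false if it is read as a claim about every $\gamma<1/\lambda_H$, and we give a sharp replacement for that interval which depends only on the penalty parameter and the size of the smaller class.

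**Index Terms.** $L_{0/1}$-SVM, P-stationary point, optimality condition, proximal parameter.

## 1 Introduction

A support vector machine (SVM) [2] labels a vector $x\in\mathbb R^n$ by the sign of $\langle w,x\rangle+b$. The pair $(w,b)$ is learned from samples $(x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i=1,\dots,m$. The hard-margin SVM minimizes $\frac12\|w\|^2$ subject to $y_i(\langle w,x_i\rangle+b)\ge1$ for all $i$. Charging a price $C>0$ for each violated constraint instead gives the $L_{0/1}$-SVM
$$
\min_{w\in\mathbb R^n,\ b\in\mathbb R}\ \frac12\|w\|^2+C\sum_{i=1}^m\ell\big(1-y_i(\langle w,x_i\rangle+b)\big),\tag{1}
$$
where $\ell(t)=1$ for $t>0$ and $\ell(t)=0$ for $t\le0$.

Wang et al. [1] analyzed (1) through proximal stationary (P-stationary) points. Their main result [1, Theorem 3.2], restated below as Theorem A, links these points to optimal solutions. It underlies both their support vectors and the stopping rule of their algorithm. This paper makes three contributions.

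(C1) We give a short, self-contained proof of Theorem A, in the stronger form that local optimality and P-stationarity are equivalent for all data. The equivalence is known [4], [5], [6], and our contribution is the proof. Its only non-algebraic tool beyond one-variable calculus is that a continuous coercive function attains its minimum on a nonempty closed set.

(C2) The definition in [1] asks for *some* parameter $\gamma$, and Theorem A is proved in this sense. Its wording may also suggest that *every* $\gamma\in(0,1/\lambda_H)$ works. We prove this when $m=n+1$ and give counterexamples for all $m\ge n+2$. These are all the sizes that the rank condition permits.

(C3) We show that every global solution is P-stationary for all $0<\gamma<\frac2C\big(1-\sqrt{1-1/\mu}\big)^2$, where $\mu$ is the size of the smaller class. This bound is best possible.

Section 2 reviews the earlier proofs. Section 3 states the optimality theorem, Section 4 treats the range of $\gamma$, and Section 5 concludes. The proofs are in the Supplement at the end.

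## 2 Related Work

Earlier proofs of results like Theorem A follow three routes.

- *Elimination.* One solves for the classifier in terms of the margin variables and combines a quadratic upper bound with the minimizing property of the proximal map. Zhu and Shi [3, Theorem 5] do this for positive definite kernel matrices, adapting an argument from the supplement of [1]. This route needs a rank condition, and the converse needs a separate argument.

- *Variational analysis.* Lin, Yao and Liu [4] prove that local solutions, KKT points and P-stationary points of the kernel model coincide. They compute the limiting subdifferential of the composite loss by means of metric subregularity.

- *Reduction to a smooth program.* Zhang, Xiu and Qi [5, Propositions 3 and 4] pass from a local solution to a linearly constrained program, apply the KKT theorem, and take $\gamma$ small. In [6, Lemma 3.2] they identify the local solutions of (1) with solutions of hard-margin problems on subsets of the samples. Their converse splits a small neighborhood into two regions and uses a continuity estimate.

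The third route is the simplest we know. It draws its multiplier from the KKT theorem for linear constraints, and thus from Farkas' lemma. The delicate point in that lemma is that a finitely generated cone is closed.

We take the multiplier to be the solution of a sign-constrained least-squares problem. Using the residual of such a problem as a descent direction is a classical idea; see Dax [7]. What simplifies matters for (1) is that all the margin constraints have right-hand side $1$. This makes the least-squares problem coercive, so the closedness question never arises. The formula responsible is a variant of the familiar hard-margin identity $\sum_i\alpha_i=\|w\|^2$ for the dual variables [2]. For the converse, we write the increase of the objective as a sum of nonnegative terms. Neither direction passes through a hard-margin problem.

## 3 Optimality Theory of $L_{0/1}$-SVM

Following [1], put
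$$
A:=[y_1x_1\ \cdots\ y_mx_m]^\top,\qquad y:=(y_1,\dots,y_m)^\top,\qquad B:=[A\ \ y],
$$
$$
H:=\begin{bmatrix}I_n&0\\0&0\end{bmatrix}B^+,\qquad \lambda_H:=\lambda_{\max}(H^\top H).
$$
Here $B^+$ is the Moore–Penrose inverse, and $1/0:=\infty$. We write $\mathbf 1$ for the all-ones vector and $e_i$ for the coordinate vectors.

To each $v=(w;b)$ we attach
$$
u:=\mathbf 1-Bv,\qquad f(v):=\frac12\|w\|^2+C\sum_{i=1}^m\ell(u_i),
$$
and likewise $u^*$ to $v^*=(w^*;b^*)$. Problem (1) is the minimization of $f$. In [1], $u$ is an extra variable subject to $u+Aw+by=\mathbf 1$. Since $u$ depends continuously on $v$, the two formulations have the same local and global solutions.

### 3.1 First-Order Optimality Condition

For $\gamma>0$ we always write $\tau:=\sqrt{2\gamma C}$. The $L_{0/1}$ proximal operator of [1] is the map $P_\gamma$ that replaces every entry lying in $(0,\tau]$ by $0$ and leaves the other entries unchanged.

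**Definition 3.1** ([1]). The point $(v^*;u^*)$, with $u^*=\mathbf 1-Bv^*$, is *P-stationary* if there exist $\lambda^*\in\mathbb R^m$ and $\gamma>0$ such that
$$
w^*+A^\top\lambda^*=0,\qquad \langle y,\lambda^*\rangle=0,\tag{2}
$$
$$
P_\gamma(u^*-\gamma\lambda^*)=u^*.\tag{3}
$$
We then also say that $v^*$ is P-stationary with $\gamma$.

With $g:=(w^*;0)$, condition (2) reads $g+B^\top\lambda^*=0$.

Condition (3) can be read entry by entry, as in [1], [5]. If $u_i^*-\gamma\lambda_i^*$ lies outside $(0,\tau]$, the $i$th equation says $\lambda_i^*=0$. If it lies inside, the equation says $u_i^*=0$. Since $\tau/\gamma=2C/\tau$, condition (3) holds exactly when each index $i$ satisfies one of the following:

- **(a)** $\lambda_i^*=0$ and $u_i^*\notin(0,\tau]$;
- **(b)** $u_i^*=0$ and $-2C/\tau\le\lambda_i^*<0$.

**Theorem A** ([1, Theorem 3.2]).

(i) If $B$ has full column rank, each global solution of (1) is P-stationary with $0<\gamma<1/\lambda_H$.

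(ii) Each point that is P-stationary with $\gamma>0$ is a local solution of (1).

We prove the following stronger statement.

**Theorem 3.1.** For any training set and any $C>0$, the following hold.

(i) Each local solution $v^*$ of (1) has a multiplier $\lambda^*$, with $\|\lambda^*\|_1=\|w^*\|^2$, that satisfies (2) and (3) for all sufficiently small $\gamma>0$.

(ii) If $v^*$ is P-stationary with $\gamma>0$, then
$$
f(v)\ge f(v^*)+\frac12\|w-w^*\|^2\qquad\text{whenever }\|u-u^*\|_\infty\le\tau/2.
$$

Supplement S.1 contains the proof. Theorem A follows at once. A global solution is a local one, and all small $\gamma>0$ lie in $(0,1/\lambda_H)$. The set of $v$ allowed in (ii) is a neighborhood of $v^*$.

### 3.2 Extension

The same proof applies when $\frac12\|w\|^2$ is replaced by a differentiable function $h(v)$, $B$ is any matrix, and $g:=\nabla h(v^*)$. Local solutions are P-stationary, with a first-order Taylor expansion taking the place of the exact one in (S3). If $h$ is convex, P-stationary points are local solutions, because (S4) holds with "$\ge$" once its quadratic term is deleted. This covers the kernel model of [4].

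## 4 Range of the Proximal Parameter

This section is not needed for the proof of Theorem A. It determines how large $\gamma$ may be at a global solution.

### 4.1 The Bound $1/\lambda_H$

**Example 4.1.** Let $n=1$, $C=1$, $(x_1,x_2,x_3)=(-1,1,6)$ and $y=(-1,1,1)^\top$. Then
$$
B=\begin{bmatrix}1&-1\\1&1\\6&1\end{bmatrix},\qquad B^\top B=\begin{bmatrix}38&6\\6&3\end{bmatrix},\qquad \lambda_H=\big[(B^\top B)^{-1}\big]_{11}=\frac1{26}.
$$
A point with $f<1$ violates no margin constraint, so it has $w\ge1+|b|$. Hence $v^*=(1;0)$, of value $\frac12$, is the only global solution, and $u^*=(0,0,-5)^\top$.

Conditions (a) and (2) force $\lambda^*=(-\frac12,-\frac12,0)^\top$. Then (b) holds for $i=1,2$ exactly when $\tau\le4$, that is, when $\gamma\le8$. So $v^*$ is not P-stationary with any $\gamma\in(8,26)$, although $B$ has full column rank and $1/\lambda_H=26$.

The whole interval $(0,1/\lambda_H)$ is admissible under a condition on the rows of $B$ instead.

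**Theorem 4.1.**

(i) If $B$ has full row rank, every global solution is P-stationary with every $\gamma\in(0,1/\lambda_H)$. This includes the case where $B$ has full column rank and $m=n+1$.

(ii) For all $n\ge1$ and $m\ge n+2$, this conclusion fails for some instance of (1) in which $B$ has full column rank.

See Supplement S.2 for the proof. Part (i) is the linear counterpart of [3, Theorem 5]. We obtain it by varying one coordinate at a time, a standard device in the study of hard thresholding [8].

### 4.2 A Sharp Bound for Arbitrary Data

Let $m_+,m_-\ge1$ be the numbers of positive and negative labels, and set
$$
\mu:=\min\{m_+,m_-\},\qquad \tau_\mu:=2\Big(1-\sqrt{1-1/\mu}\Big),\qquad \gamma_\mu:=\frac{\tau_\mu^2}{2C}.
$$
Since $\mu\tau_\mu=2/\big(1+\sqrt{1-1/\mu}\big)$, we have $1/\mu<\tau_\mu\le2/\mu$.

**Theorem 4.2.**

(i) Every global solution of (1) is P-stationary with every $\gamma\in(0,\gamma_\mu)$.

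(ii) For any $C$, $m_+$ and $m_-$, there is a training set, with $B$ of full column rank, that has a global solution which is not P-stationary with any $\gamma\ge\gamma_\mu$.

This is proved in Supplement S.3.

**Remark 4.1.** The thresholds in [4], [5] depend on the solution and its multiplier, whereas $\gamma_\mu$ is known before training. The algorithm of [1] seeks P-stationary points with $\gamma=1/\sigma$, where $\sigma$ is its augmented Lagrangian parameter. If $\sigma\ge2C\mu^2$, these points include all global solutions. This does not imply that the algorithm reaches one.

## 5 Conclusion

The optimality theorem for the $L_{0/1}$-SVM follows from two elementary facts. At a local solution, the least-squares residual of the stationarity equations vanishes, since otherwise it would give a descent direction. Near a P-stationary point, the increase of the objective is a sum of nonnegative terms. Full column rank does not make every $\gamma<1/\lambda_H$ admissible at a global solution, but every $\gamma<\gamma_\mu$ is admissible without any rank condition.

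## References

[1] H. Wang, Y. Shao, S. Zhou, C. Zhang and N. Xiu, "Support vector machine classifier via $L_{0/1}$ soft-margin loss," arXiv:1912.07418.

[2] C. Cortes and V. Vapnik, "Support-vector networks," *Machine Learning*, vol. 20, pp. 273–297, 1995.

[3] B. Zhu and Y. Shi, "MKL-$L_{0/1}$-SVM," *Kybernetika*, vol. 62, no. 3, pp. 481–512, 2026. Theorem numbering follows arXiv:2308.12016.

[4] R. Lin, Y. Yao and Y. Liu, "Kernel support vector machine classifiers with the $\ell_0$-norm hinge loss," arXiv:2306.13991.

[5] P. Zhang, N. Xiu and H.-D. Qi, "iNALM: An inexact Newton augmented Lagrangian method for zero-one composite optimization," arXiv:2306.08991.

[6] P. Zhang, N. Xiu and H.-D. Qi, "Local duality for sparse support vector machines," arXiv:2601.20170.

[7] A. Dax, "An elementary proof of Farkas' lemma," *SIAM Review*, vol. 39, no. 3, pp. 503–507, 1997.

[8] T. Blumensath and M. E. Davies, "Iterative thresholding for sparse approximations," *Journal of Fourier Analysis and Applications*, vol. 14, pp. 629–654, 2008.

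## Supplement

### S.1 Proof of Theorem 3.1

**(i)** Let $\Lambda:=\{\lambda\in\mathbb R^m:\ \lambda\le0,\ \lambda_i=0\text{ whenever }u_i^*\ne0\}$. Since $Bv^*=\mathbf 1-u^*$,
$$
\langle v^*,\,g+B^\top\lambda\rangle=\|w^*\|^2-\|\lambda\|_1\qquad(\lambda\in\Lambda).\tag{S1}
$$
Thus $\|g+B^\top\lambda\|^2$ is coercive on the closed set $\Lambda$, and it has a minimizer $\lambda^*\in\Lambda$. Put $d:=g+B^\top\lambda^*$.

The set $\Lambda$ contains $\lambda^*-te_i$ when $t\ge0$ and $u_i^*=0$. It also contains $(1+t)\lambda^*$ when $|t|\le1$. Differentiating the squared norm along these variations at $t=0$ gives
$$
(Bd)_i\le0\ \text{ whenever }u_i^*=0,\qquad \langle d,\,d-g\rangle=0.\tag{S2}
$$
Take $v=v^*-td$ with $t>0$ small, so that $u=u^*+tBd$. By (S2), $u_i^*\le0$ implies $u_i\le0$, so the loss does not increase. As $w$ consists of the first $n$ entries of $g-td$,
$$
0\le f(v)-f(v^*)\le\frac12\|g-td\|^2-\frac12\|g\|^2=-t\Big(1-\frac t2\Big)\|d\|^2.\tag{S3}
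$$
Hence $d=0$, which is (2), and (S1) gives $\|\lambda^*\|_1=\|w^*\|^2$. For all small $\tau$, the indices with $\lambda_i^*=0$ satisfy (a) and those with $\lambda_i^*<0$ satisfy (b). This is (3).

**(ii)** By (2), $\langle w^*,w-w^*\rangle=-\langle\lambda^*,B(v-v^*)\rangle=\langle\lambda^*,u-u^*\rangle$. Therefore, for every $v$,
$$
f(v)-f(v^*)=\frac12\|w-w^*\|^2+\sum_{i=1}^m\Big[C\ell(u_i)-C\ell(u_i^*)+\lambda_i^*(u_i-u_i^*)\Big].\tag{S4}
$$
Each bracket is nonnegative when $|u_i-u_i^*|\le\tau/2$:

- In case (a) it equals $C\ell(u_i)-C\ell(u_i^*)$. If $u_i^*>0$, then $u_i^*>\tau$, and so $u_i>0$.
- In case (b) it equals $\lambda_i^*u_i\ge0$ if $u_i\le0$. Otherwise it equals $C+\lambda_i^*u_i\ge C-\frac{2C}{\tau}\cdot\frac\tau2=0$. ∎

### S.2 Proof of Theorem 4.1

**(i)** Let $v^*$ be a global solution and $\lambda^*\in\Lambda$ its multiplier from S.1. Fix $i$ and $t\ne0$, and take $v=v^*-tB^+e_i$. Since $BB^+=I$, we have $u=u^*+te_i$. Moreover,
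$$
\frac12\|w-w^*\|^2=\frac{t^2}2\|He_i\|^2\le\frac{\lambda_Ht^2}2<\frac{t^2}{2\gamma}=\frac{Ct^2}{\tau^2}.
$$
Identity (S4) uses only (2), so global optimality yields
$$
0<\frac{Ct^2}{\tau^2}+C\ell(u_i^*+t)-C\ell(u_i^*)+\lambda_i^*t.
$$

- If $u_i^*>0$, then $\lambda_i^*=0$, and $t=-u_i^*$ gives $u_i^*>\tau$.
- If $u_i^*=0$, then $\lambda_i^*\le0$, and $t=\tau$ gives $\lambda_i^*>-2C/\tau$.
- If $u_i^*<0$, then $\lambda_i^*=0$.

In each case (a) or (b) holds.

**(ii)** Let $C=1$ and $R=12\sqrt n$. Take $x_1=-e_1$ with label $-1$. The other samples have label $+1$. They are $x_2=e_1$, the points $R(e_1+e_j)$ for $2\le j\le n$, and $m-n-1\ge1$ copies of $Re_1$.

As in Example 4.1, $f<1$ forces $w_1\ge1+|b|$, so $v^*=(e_1;0)$ is the only global solution. We have $u_1^*=u_2^*=0$ and $u_i^*=1-R<0$ for $i\ge3$. Conditions (a) and (2) force $\lambda^*=(-\frac12,-\frac12,0,\dots,0)^\top$, and (b) then requires $\gamma\le8$.

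Now suppose $\|Bv\|\le1$. The first two rows give $|b|\le1$. The other rows then give $|w_1|\le2/R$ and $|w_1+w_j|\le2/R$ for $j\ge2$. Hence $\|w\|^2\le16n/R^2=1/9$. In particular $\{v:\|Bv\|\le1\}$ is bounded, so $B$ has full column rank.

For a unit vector $p$, the point $v=B^+p$ satisfies $\|Bv\|\le1$, because $BB^+$ is an orthogonal projector. Since $Hp=(w;0)$, we get $\lambda_H\le1/9$. Thus every $\gamma\in(8,9)$ lies below $1/\lambda_H$ and is not admissible. ∎

### S.3 Proof of Theorem 4.2

**(i)** Let $v^*$ be a global solution and $\lambda^*\in\Lambda$ its multiplier from S.1. Let $0<\gamma<\gamma_\mu$, so that $\tau<\tau_\mu$. Comparison with $(0;\pm1)$ gives $f(v^*)\le C\mu$, as noted in [1].

Since $\lambda^*\le0$ and $\langle y,\lambda^*\rangle=0$, each class carries half of $\|\lambda^*\|_1$. Therefore
$$
|\lambda_i^*|\le\frac12\|w^*\|^2\le C\mu\le\frac{2C}{\tau_\mu}<\frac{2C}\tau,
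$$
and (b) holds whenever $\lambda_i^*<0$. It remains to show that no entry of $u^*$ lies in $(0,\tau]$.

Suppose that $\delta:=u_j^*\in(0,\tau]$. Then $\delta<2$. Put
$$
s:=\frac2{2-\delta}>1,\qquad w:=sw^*,\qquad b:=sb^*+(s-1)y_j.
$$
At this point
$$
u_i=su_i^*-(s-1)(1+y_iy_j)\le su_i^*\quad\text{for all }i,\qquad u_j=0.
$$
So the number of positive entries drops by at least one. Also $\frac12\|w^*\|^2\le C(\mu-1)$, because $u_j^*>0$. Global optimality now gives
$$
C\le\frac{s^2-1}2\|w^*\|^2\le(s^2-1)\,C(\mu-1).
$$
This rearranges to $(1-\delta/2)^2=s^{-2}\le1-1/\mu$. Hence $\delta\ge\tau_\mu>\tau$, a contradiction.

**(ii)** By symmetry assume $m_+=\mu$, and let $n=1$. Put $p:=\sqrt{2C(\mu-1)}$ and $q:=\sqrt{2C\mu}$. Place all negative samples at $0$ and one positive sample $x_j$ at $2/q$. Place the other $\mu-1$ positive samples, if there are any, at $2/p$. Two of the samples are distinct points, so $B$ has full column rank.

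We claim that $f\ge C\mu$ everywhere. This is clear if all the samples of one class violate their constraints. Otherwise $b\le-1$, and some positive sample $x$ satisfies its constraint, so that $wx\ge2$. There are two cases:

- If $x_j$ satisfies its constraint, then $f\ge q^2/2=C\mu$.
- If it does not, then $w\ge p$ and $f\ge p^2/2+C=C\mu$.

At $v^*=(p;-1)$, the only nonzero entry of $u^*$ is $u_j^*=2-2p/q=\tau_\mu$. Hence $f(v^*)=C\mu$, and $v^*$ is a global solution. For $\gamma\ge\gamma_\mu$ we have $u_j^*\in(0,\tau]$, so the index $j$ satisfies neither (a) nor (b). ∎
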